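\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Linear-Size Sparsification from Large Cosine Similarities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We select and reweight columns of an $m\times n$ matrix $A$ so as to preserve its singular values, using only the column norms and the cosine similarities between columns, the latter to additive error $\Theta(1/\log^4 n)$. Smaller similarities may be replaced by zero. For relative error $\epsilon$ in spectral norm we keep $O(\rho/\epsilon^2)$ columns, where $\rho$ is the stable rank. This matches the Batson--Spielman--Srivastava bound, which is optimal even when all of $A$ is known.

The input can be produced by DIMSUM with polylogarithmic oversampling, or by a random projection to polylogarithmically many dimensions, independently of $\epsilon$. Inverse polylogarithmic accuracy is also necessary: with additive error $\mu$, every algorithm needs $\Omega(\mu\rho\log n)$ columns. The main step is a theorem that transfers matrix discrepancy bounds between two families of vectors whose Gram matrices are close only entry by entry.
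\end{abstract}

\section{Introduction}

A matrix $A$ of stable rank $\rho$ can be replaced by a few of its columns, suitably rescaled, with little change to its singular values. Two methods are standard. Sampling by squared length needs only one number per column, and keeps about $\rho\log\rho/\epsilon^2$ columns \cite{fkv,rv,mz}. The barrier method keeps $O(\rho/\epsilon^2)$ columns, but it computes with the whole matrix \cite{bss,cnw}.

For a matrix spread over many machines, the information that is cheaply available lies between these extremes. The DIMSUM algorithm of Bosagh Zadeh and Carlsson \cite{dimsum} estimates the cosine similarities between columns in MapReduce, at a cost proportional to an oversampling parameter $\gamma$. They analyze it in two settings. With $\gamma=\Omega(n/\epsilon^2)$ it preserves singular values. With $\gamma$ polylogarithmic in $n$ it finds the large similarities.

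We ask whether the output of the second setting has any spectral use. It does not determine the singular values, since many small similarities can add up to a large eigenvalue. But does it determine \emph{which columns to keep} in order to preserve them?

We show that it does, with no loss in the number of columns beyond a constant factor. Algorithms \ref{alg:select} and \ref{alg:step} receive the column norms and the cosines to within $\Theta(1/\log^4 n)$. Theorems \ref{thm:error} and \ref{thm:size} show that they keep $O(\rho/\epsilon^2)$ columns and achieve relative error $\epsilon$, for every real matrix $A$. Theorem \ref{thm:lower} shows that this is impossible once the error in the cosines is $\omega(1/\log n)$. The accuracy required for linear size is therefore $(\log n)^{-\Theta(1)}$. We do not determine the exponent, which lies between $1$ and $4$.

The algorithm builds a surrogate matrix that agrees with the estimates, and draws random weights that are good for the surrogate. The surrogate can be far from $A$ in spectral norm. Theorem \ref{thm:transfer} shows that the weights are nevertheless good for $A$.

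\section{Formal Preliminaries}

The columns of $A$ are $c_1,\dots,c_n$, all nonzero, with $n\ge2$. We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector, and set
$$\cos(c_i,c_j)=\frac{c_i^Tc_j}{\|c_i\|\|c_j\|},\qquad \rho=\frac{\|A\|_F^2}{\|A\|^2}.$$
Numbers $\tilde C_{ij}$ are \emph{$\mu$-accurate} if $|\tilde C_{ij}-\cos(c_i,c_j)|\le\mu$ for all $i\ne j$. The errors are arbitrary, but are fixed before the selection algorithm tosses its coins. Given the column norms and such estimates, we want weights $w_i\ge0$, most of them zero, with
\begin{equation}\label{eq:goal}
\Big\|\sum_i w_ic_ic_i^T-AA^T\Big\|\le\epsilon\|A\|^2 .
\end{equation}
By Weyl's inequality, the matrix with columns $\sqrt{w_i}\,c_i$ then has the same squared singular values as $A$, up to $\epsilon\|A\|^2$. When $AA^T=I$, this is the usual notion of a spectral sparsifier.

\subsection{Naive Selection}

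One approach is to ignore the estimates and sample by squared length. This loses a logarithm when $A$ consists of many copies of each vector of an orthonormal basis, because every basis vector must be drawn.

Another is to run a deterministic sparsifier on some matrix consistent with the estimates. This fails as well. The columns it discards may share a direction that is too faint to show in any one cosine, as in the proof of Theorem \ref{thm:lower}. The choices must be coordinated to respect the large cosines, and must stay random enough to guard against the small ones.

\subsection{Complexity Measures}

We measure a selection algorithm by the \emph{accuracy} $\mu$ that it demands and by its \emph{sample size}, the number of nonzero weights. The accuracy governs the cost of preparing the input, since both DIMSUM's oversampling and the dimension of a random projection scale as $\log n/\mu^2$. The sample size governs the cost of all later work with the selected columns.

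\subsection{Related Work}

Linear-size sparsifiers are due to Batson, Spielman and Srivastava \cite{bss}, who also showed that the dependence on $\epsilon$ is optimal. Cohen, Nelson and Woodruff \cite{cnw} extended them to stable rank. Later constructions use randomized barriers \cite{ls,cmp}, discrepancy theory \cite{rr,jrt}, or descent on a spectral potential \cite{vaughn}. All of these work with the actual vectors or with matrix-vector products involving them. We know of no earlier bound, for general matrices, that improves on squared-length sampling given only cosines of inverse polylogarithmic accuracy.

The special case in which \emph{no} cosine is large has a long history. Bourgain and Tzafriri \cite{bt} proved that a matrix of norm one with entries below $(\log n)^{-1-\delta}$ is paved by a random partition; see also Tropp \cite{tropp}. The inequalities of \cite{bbvh,bvh} remove the logarithm from matrix concentration under other smallness conditions. These results concern independent choices. We allow any pattern of large cosines, and there independent choices fail.

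Our use of a convex body of low-discrepancy weight changes follows Reis and Rothvoss \cite{rr}. The volume estimate in Lemma \ref{lem:spread} is a stable-rank version of \cite[Corollary 31]{rr2}, and its proof is in the spirit of the online barrier argument of \cite{cmp}. The centered polynomials in Section \ref{sec:correct} are matrix versions of the free Appell polynomials \cite{ansh}, and the series that centers them is essentially the operator-valued $R$-transform \cite{voic}.

Large similarities are computed in distributed settings in \cite{dimsum,disco,whimp}. Coordinated sampling gives sketches for matrix products with Frobenius norm guarantees \cite{daliri}. Our concern is what can be done once the similarities are in hand.

\section{Algorithm}

Throughout, $s_i=w_i\|c_i\|^2$ is the current \emph{size} of column $i$. The parameter $k\ge1$ is the target sample size. Put
$$\eta=1-10^{-4},\qquad T=\lceil\log n/\log(1/\eta)\rceil,\qquad \tau_t=\eta^{|t|}\|A\|_F^2/k .$$
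For a symmetric convex body $K$, let $\nu_K$ be the standard Gaussian distribution conditioned on $K$.

\begin{algorithm}[H]
\caption{Select$(k)$}\label{alg:select}
\begin{algorithmic}
\STATE Set $w_i=1$ for all $i$
\FOR{$t=-T,\dots,T-1$}
\STATE Form the classes $\{i:2^{-b-1}\tau_t<s_i\le2^{-b}\tau_t\}$ for $b=0,1,2,\dots$
\STATE Run Step$(J)$ on each nonempty class $J$
\ENDFOR
\STATE Set $w_i=0$ whenever $s_i\le\tau_T$, and output $w$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Step$(J)$}\label{alg:step}
\begin{algorithmic}
\STATE Find vectors $(v_i)_{i\in J}$ minimizing $\hat\sigma=\|\sum_{i\in J} v_iv_i^T\|$ subject to
$$\|v_i\|^2=s_i,\qquad |\cos(v_i,v_j)-\tilde C_{ij}|\le\mu\quad(i\ne j)$$
\STATE Let $s_J=\max_{i\in J}s_i$ and
$$K=\Big\{x\in[-1,1]^J:\Big\|\sum_{i\in J} x_iv_iv_i^T\Big\|\le2\sqrt{\hat\sigma s_J}\Big\}$$
\STATE Draw $x$ from $\nu_K$ and replace $w_i$ by $(1+x_i)w_i$ for $i\in J$
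\end{algorithmic}
\end{algorithm}

The vectors $v_i$ are the surrogate. While the threshold $\tau_t$ rises, the total size collects in fewer and fewer columns. While it falls, the large columns are left alone and the rest shrink until they can be deleted.

\section{Correctness}\label{sec:correct}

We first record the properties of $\nu_K$ that we use. We write $\|f\|_{L^q}=(\E\|f\|^q)^{1/q}$.

\begin{theorem}[\cite{caff,as,cw}]\label{thm:tools}
Let $K\subset\mathbb R^N$ be a symmetric convex body and $x\sim\nu_K$.
\begin{enumerate}
\item[(a)] For smooth complex-valued $f$, we have $\E|f-\E f|^2\le\E\|\nabla f\|^2$, and $\frac{d}{dq}\|f\|_{L^q}^2\le\|\nabla f\|_{L^q}^2$ for $q\ge2$.
\item[(b)] If $\mathcal A\subset K$ has probability at least $1/2$, then $\Pr[\mathrm{dist}(x,\mathcal A)>t]\le e^{-t^2/2}$.
\item[(c)] For smooth convex $F$, we have $\E\langle x,\nabla F\rangle\le\E\tr\nabla^2F$.
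\item[(d)] There is an absolute constant $C_0\ge1$ such that $\|f\|_{L^q}\le(C_0q)^d\|f\|_{L^2}$ for all $q\ge2$ and all polynomials $f$ of degree at most $d$.
\end{enumerate}
\end{theorem}

By Caffarelli's theorem \cite{caff}, $x=\Phi(g)$ for a standard Gaussian $g$ and a $1$-Lipschitz map $\Phi$. So $\nu_K$ inherits the Gaussian Poincar\'e, logarithmic Sobolev and concentration inequalities. These give (a) and (b), the derivative bound being that of Aida and Stroock \cite{as}. For (c), put $g_t=tg+\sqrt{1-t^2}\,g'$ with $g'$ an independent copy of $g$. Since $\E x=0$, the Gaussian covariance identity gives
$$\E\langle x,\nabla F\rangle=\int_0^1\E\tr\big[\nabla^2F(x)\,D\Phi(g)D\Phi(g_t)^T\big]\,dt\le\E\tr\nabla^2F .$$
Part (d) is the Carbery--Wright inequality for log-concave measures \cite{cw}.

\begin{theorem}\label{thm:transfer}
There are absolute constants $C,C_*$ for which the following holds. Let $0<\tau\le1$ and $p\ge C_*\log(2N)$. Let $y_1,\dots,y_N$ and $\hat y_1,\dots,\hat y_N$ be vectors of squared length at most $\tau$, with
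$$\sum_i y_iy_i^T\preceq I,\qquad\sum_i\hat y_i\hat y_i^T\preceq I,\qquad|y_i^Ty_j-\hat y_i^T\hat y_j|\le\tau p^{-4}\quad\text{for all }i,j.$$
Write $X=\sum x_iy_iy_i^T$ and $\hat X=\sum x_i\hat y_i\hat y_i^T$. If $K\subset[-1,1]^N$ is a symmetric convex body on which $\|\hat X\|\le2\sqrt\tau$, then for $x\sim\nu_K$,
$$\Pr\big[\|X\|>C\sqrt\tau\big]\le e^{-p/4}.$$
\end{theorem}

\begin{proof}
We may assume that all vectors lie in $\mathbb R^N$. The absolute constants below are chosen in this order: $r,C_1,\Lambda$, then a small $\kappa_0$, then a large $C_*$. In particular $p$ is as large as we need.

Let $K_\lambda=K\cap\{\|X\|\le\lambda\}$, which is again a symmetric convex body. We will show that
\begin{equation}\label{eq:halve}
\nu_{K_\lambda}\big(\|X\|>\lambda/2\big)\le e^{-p/3}\qquad\text{for all }\lambda\ge\sqrt\tau/\kappa_0 .
\end{equation}
This implies $\nu_K(\lambda/2<\|X\|\le\lambda)\le e^{-p/3}$. On the cube, $\|X\|\le\min(1,N\tau)\le\sqrt{N\tau}$. The theorem then follows by summing over at most $N$ dyadic values of $\lambda$.

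Fix $\lambda$ and take $x\sim\nu_{K_\lambda}$ from now on. Divide all vectors by $\sqrt\lambda$, and put $\kappa=\sqrt\tau/\lambda\le\kappa_0$ and $\theta=\tau/\lambda\le1$. Both families now have squared lengths at most $\theta$, and their sums of outer products are at most $(\kappa^2/\theta)I$. Their Gram matrices differ entrywise by at most $\zeta=\theta p^{-4}$. On $K_\lambda$ we have $\|X\|\le1$ and $\|\hat X\|\le2\kappa$, and we must show that $\|X\|\le1/2$ with high probability.

The plan is to compare suitably centered resolvents of $X$ and $\hat X$ entry by entry (Steps 1--3). The comparison shows that no $y_j$ has much weight on the eigenvectors near a certain barrier (Step 4), and this keeps every eigenvalue below the barrier (Step 5).

\medskip\noindent\emph{Step 1: centered resolvents.}
Set $Q_0=I$, and for $d\ge1$ define
\begin{equation}\label{eq:rec}
S_d=\E[XQ_{d-1}],\qquad Q_d=XQ_{d-1}-\sum_{a=1}^dS_aQ_{d-a}.
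\end{equation}
Each $S_d$ is deterministic, $S_1=0$, and $Q_d$ is a polynomial in $x$ of degree at most $d$. By induction $\E Q_d=0$ for $d\ge1$. With $S(z)=I+\sum_{d\ge1}S_dz^d$, this says
$$R(z):=\sum_{d\ge0}Q_dz^d=(S(z)-zX)^{-1},\qquad\E R(z)=I .$$
The condition $\E(S(z)-zX)^{-1}=I$ forces the recursion \eqref{eq:rec}, and it is also satisfied by $S(z)^T$. Hence all $S_d$ and $Q_d$ are symmetric.

The numbers $u_d=\sup_{K_\lambda}\|Q_d\|$ satisfy $u_d\le2\sum_{a+b=d-1}u_au_b$. Comparing with the Catalan numbers gives $u_d\le8^d$. Define $\hat S_d,\hat Q_d,\hat R$ from $\hat X$ in the same way. By homogeneity $\|\hat Q_d\|\le(16\kappa)^d\le8^d$.

Let $r=1/(144C_0)$ and fix a complex $z$ with $|z|=r$. Put
$$G^{(d)}_{ij}=y_i^TQ_dy_j,\qquad G=\sum_d z^dG^{(d)},\qquad\Delta=G-\hat G,$$
where $\hat G$ is defined from the other family. On $K_\lambda$, for both families,
\begin{equation}\label{eq:rows}
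|G^{(d)}_{ij}|\le8^d\theta,\qquad\sum_i|G^{(d)}_{ij}|^2\le64^d\kappa^2 .
\end{equation}
So the entries of $G$ and $\hat G$ are at most $4\theta/3$ in modulus, and their rows have length at most $4\kappa/3$. Because of the centering, $|\E\Delta_{ij}|\le\zeta$. Differentiating the inverse in $x_l$ gives $\partial_lR=zRy_ly_l^TR$, and therefore
\begin{equation}\label{eq:grad}
\partial_l\Delta_{ij}=z(\Delta_{il}G_{lj}+\hat G_{il}\Delta_{lj}).
\end{equation}

\medskip\noindent\emph{Step 2: moments of $\Delta$.}
Let $m_q=\max_{ij}\|\Delta_{ij}\|_{L^q}$. We claim that
\begin{equation}\label{eq:mom}
m_q\le2\zeta e^{2\kappa^2q}\qquad(q\ge2).
\end{equation}
Fix $i,j,d$ and let $\omega_l=|G^{(d)}_{lj}|^2/(64^d\kappa^2)$. These random weights sum to at most $1$, and Theorem \ref{thm:tools}(d) gives $\|\omega_l\|_{L^{q+1}}\le(3C_0q)^{2d}\E\omega_l$. By the inequalities of Jensen and H\"older,
$$\E\Big(\sum_l\omega_l|\Delta_{il}|^2\Big)^{q/2}\le\sum_l\E\big[\omega_l|\Delta_{il}|^q\big]\le(3C_0q)^{2d}\,m_{q+1}^q .$$
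Take $q$-th roots, use $(3C_0q)^{2/q}\le9C_0$, and sum over $d$:
$$\Big\|\Big(\sum_l|\Delta_{il}G_{lj}|^2\Big)^{1/2}\Big\|_{L^q}\le\kappa\sum_d(72C_0r)^d\,m_{q+1}=2\kappa m_{q+1}.$$
The other term of \eqref{eq:grad} is bounded in the same way, so $\|\nabla\Delta_{ij}\|_{L^q}\le\kappa m_{q+1}$. By Theorem \ref{thm:tools}(a),
$$m_q^2\le\zeta^2+\kappa^2m_3^2+\kappa^2\int_2^qm_{t+1}^2\,dt .$$
The quantity $\Gamma=\sup_{q\ge2}e^{-4\kappa^2q}m_q^2$ is finite because $\Delta$ is bounded. The last display gives
$$\Gamma\le\zeta^2+\big(\kappa^2e^{12\kappa^2}+e^{4\kappa^2}/4\big)\Gamma\le\zeta^2+\Gamma/2,$$
which proves \eqref{eq:mom}.

\medskip\noindent\emph{Step 3: tails of $\Delta$.}
At failure probability $e^{-p}$, the bound \eqref{eq:mom} alone would lose a factor exponential in $\sqrt p$. We avoid this by comparing with a nearby typical point.

Fix $j$ and let $d_1=\lceil2\log_2p\rceil$. By \eqref{eq:rows}, truncating the series for $G_{ij}$ or $\hat G_{ij}$ after degree $d_1$ changes it by at most $\zeta$. Let $\mathcal N$ be the set of indices $i$ for which one of these two truncations has $L^2$ norm above $\zeta(C_0p)^{-d_1}$. For each family the squared $L^2$ norms sum over $i$ to at most $1$, so $\theta^2|\mathcal N|\le2p^8(C_0p)^{2d_1}$. Thus the weights
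$$\pi_i=\mathbf 1[i=j]+\theta^2\,\mathbf 1[i\in\mathcal N]$$
have total mass at most $\exp(C_1\log^2p)$, for an absolute constant $C_1\ge1$.

For $i\notin\mathcal N$ the truncations have $L^p$ norm at most $\zeta$, by Theorem \ref{thm:tools}(d). By Markov's inequality, except with probability $2Ne^{-p}$,
\begin{equation}\label{eq:far}
|G_{ij}|,\ |\hat G_{ij}|\le4\zeta\qquad\text{for all }i\notin\mathcal N .
\end{equation}

Let $q=20C_1\log p$ and $Z(x)=(\sum_{i,l}\pi_i\pi_l|\Delta_{il}(x)|^q)^{1/q}$. By \eqref{eq:mom},
$$\|Z\|_{L^q}\le2\zeta p^{1/10+40C_1\kappa^2}\le2\zeta p^{1/5}.$$
So $\mathcal A=\{x\in K_\lambda:Z(x)\le4\zeta p^{1/5}\}$ has probability at least $1/2$. By Theorem \ref{thm:tools}(b), except with probability $3Ne^{-p}$ a random point $x'$ satisfies \eqref{eq:far} and equals $x+u$ with $x\in\mathcal A$ and $\|u\|\le\sqrt{2p}$.

Use primes for values at $x'$, and let $U=z\,\mathrm{diag}(u)$. The resolvent identity gives $G'=(I+G'U)G$ and $\hat G'=\hat G(I+U\hat G')$. Hence
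$$\Delta'=(I+G'U)\,\Delta\,(I+U\hat G').$$
In particular $\Delta'_{jj}=\phi^T\Delta\psi$, where $\phi=e_j+UG'e_j$ and $\psi=e_j+U\hat G'e_j$. Write $\phi=\phi_0+\phi_1$, where $\phi_1$ is the part of $UG'e_j$ outside $\mathcal N$, and split $\psi$ likewise.

By Cauchy--Schwarz, $\psi$ and $\phi_0$ have $\ell_1$ norm at most $2\sqrt p$. By \eqref{eq:far}, $\phi_1$ and $\psi_1$ have length at most $\zeta\sqrt p$. The rows and columns of $\Delta$ have length at most $1$. Therefore
$$|\phi_1^T\Delta\psi|+|\phi_0^T\Delta\psi_1|\le4\zeta p .$$
For the remaining term, the numbers $|zG'_{ij}|^2$ are each at most $\theta^2$ and sum over $i$ to at most $1$. So for any vector $v$, by Cauchy--Schwarz and Jensen,
$$|\phi_0^Tv|\le|v_j|+\|u\|\Big(\sum_{i\in\mathcal N}|zG'_{ij}|^2|v_i|^2\Big)^{1/2}\le2\sqrt p\,\Big(\sum_i\pi_i|v_i|^q\Big)^{1/q}.$$
The same holds for $\psi_0$. Applying both bounds gives $|\phi_0^T\Delta\psi_0|\le4pZ(x)$. Altogether, for each $j$ and each $z$ with $|z|=r$,
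$$\Pr\big[|\Delta_{jj}(z)|>20\zeta p^{6/5}\big]\le3Ne^{-p}.$$

We always have $|\Delta_{jj}|\le3\theta$. So the average of $(|\Delta_{jj}(z)|-20\zeta p^{6/5})_+$ over the circle $|z|=r$ has expectation at most $9N\theta e^{-p}$. By Markov's inequality and a union bound, there is an event $\mathcal E$ of probability at least $1-9N^2p^4e^{-p}\ge1-e^{-p/2}$ on which the circle average of every $|\Delta_{jj}|$ is at most $21\zeta p^{6/5}\le\theta p^{-5/2}$. Cauchy's formula and the bound on $\hat Q_d$ now give
\begin{equation}\label{eq:coef}
|y_j^TQ_dy_j|\le\theta\big[(16\kappa)^d+p^{-5/2}r^{-d}\big]\qquad\text{on }\mathcal E,\text{ for all }j,d .
\end{equation}

\medskip\noindent\emph{Step 4: an approximate inverse at $z=3$.}
Start from the identity
$$zR(z)-z'R(z')=R(z)\big[zS(z')-z'S(z)\big]R(z').$$
Dividing by $z-z'$ and comparing coefficients yields
\begin{equation}\label{eq:prod}
Q_aQ_b=Q_{a+b}+\sum_{i=1}^a\sum_{l=1}^bQ_{a-i}S_{i+l}Q_{b-l}.
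\end{equation}
Fix $\Lambda>3$ so large that $\frac54\log(\Lambda/3)\ge1.1\log(2\Lambda/r)$, and require $\kappa_0\Lambda\le1/50$. Let $d_0$ be the largest integer with $(2\Lambda/r)^{d_0}\le p^{5/4}$. Define
$$\alpha_d=\frac{\Lambda^d}{\sqrt\theta}\sup_{\mathcal E}\max_j\|Q_dy_j\|,\qquad\beta_d=\Lambda^d\sup_{\|v\|=1}\|Q_dv\|_{L^2},$$
and for $d\ge1$ let $\delta_d=\beta_d+\sum_{a=1}^{d-1}\beta_{d-a}\delta_a$. We derive three inequalities relating these numbers.

First, take expectations in \eqref{eq:prod}. For $a,b\ge1$ this gives
$$S_{a+b}=\E[Q_aQ_b]-\sum_{i=1}^{a-1}\sum_{l=1}^{b-1}\E[Q_{a-i}S_{i+l}Q_{b-l}].$$
By Cauchy--Schwarz and induction,
\begin{equation}\label{eq:S}
\Lambda^{a+b}\|S_{a+b}\|\le\beta_a\beta_b+(\delta_a-\beta_a)(\delta_b-\beta_b)\le\delta_a\delta_b .
\end{equation}
Second, evaluate the quadratic form of \eqref{eq:prod} at $y_j$, with $a=b=d\le d_0$. By \eqref{eq:coef} we have $\Lambda^{2d}|y_j^TQ_{2d}y_j|\le2\cdot4^{-d}\theta$ on $\mathcal E$. Using \eqref{eq:S} and taking square roots,
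\begin{equation}\label{eq:alpha}
\alpha_d\le2^{1-d}+\sum_{a=1}^d\delta_a\alpha_{d-a}.
\end{equation}
Third, $\partial_lQ_dv=\sum_{a+b=d-1}Q_ay_l\,(y_l^TQ_bv)$, and $\sum_l(y_l^TQ_bv)^2\le(\kappa^2/\theta)\|Q_bv\|^2$. Apply the Poincar\'e inequality to each coordinate of $Q_dv$, and use $\|Q_a\|\le8^a$ outside $\mathcal E$. For $d\ge1$ we get
\begin{equation}\label{eq:beta}
\beta_d\le\kappa\Lambda\sum_{a+b=d-1}\alpha_a\beta_b+d(8\Lambda)^de^{-p/4}.
\end{equation}
Since $(8\Lambda)^{d_0}\le p^{5/4}$, the last terms sum over $d\le d_0$ to at most $1/10$.

We now show by induction on $D\le d_0$ that
$$\sum_{d=1}^D\beta_d\le\frac13,\qquad\sum_{d=1}^D\delta_d\le\frac12,\qquad\sum_{d=0}^D\alpha_d\le8 .$$
This holds for $D=0$, as $\alpha_0\le1$. Given the bounds for $D-1$, and since $\beta_0=1$, \eqref{eq:beta} bounds the first sum by $\frac1{50}\cdot8\cdot\frac43+\frac1{10}<\frac13$. The definition of $\delta_d$ then gives $\sum\delta_d\le\frac13(1+\sum\delta_d)$, and \eqref{eq:alpha} gives $\sum\alpha_d\le4+\frac12\sum\alpha_d$. This completes the induction.

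By \eqref{eq:S} and $S_1=0$, we have $\sum_{d=1}^{d_0}\Lambda^d\|S_d\|\le1/4$. Put
$$S^\circ=I+\sum_{d=1}^{d_0}3^dS_d,\qquad M=3X-S^\circ,\qquad \xi_j=\sum_{d<d_0}3^dQ_dy_j .$$
Then $S^\circ$ is deterministic and $\|S^\circ-I\|\le1/4$. When $y_j+M\xi_j$ is expanded, all terms of total degree below $d_0$ cancel by \eqref{eq:rec}. On $\mathcal E$ the remaining terms have total length at most
$$(2+8\Lambda)(3/\Lambda)^{d_0}\sqrt\theta=O(p^{-1.1})\sqrt\theta .$$
So on $\mathcal E$, for every $j$,
\begin{equation}\label{eq:inv}
\|\xi_j\|\le8\sqrt\theta,\qquad\|y_j+M\xi_j\|\le\sqrt\theta/p .
\end{equation}

\medskip\noindent\emph{Step 5: $M$ is negative definite.}
Let $f(t)=1/(1+e^{-p^2t})$. Let $h(t)=p^2$ for $|t|\le2/p$, and $h(t)=2/|t|$ otherwise. Since $\|M\|\le17/4$, both $h(t)\le p^2$ and $t^2h(t)\le9$ hold on the spectrum of $M$. By \eqref{eq:inv},
\begin{equation}\label{eq:h}
y_j^Th(M)y_j\le2(9\cdot64\,\theta+\theta)\le1200\,\theta\qquad\text{on }\mathcal E .
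\end{equation}
For $s\ge t$, the divided difference of $f$ (the derivative when $s=t$) satisfies
$$f[s,t]=f(s)(1-f(t))\,\frac{1-e^{-p^2(s-t)}}{s-t}\le f(s)h(t)+p^2e^{-p}.$$
Indeed, the fraction is at most $\min(p^2,1/(s-t))$, which is at most $h(t)$ if $s\ge-1/p$ and $t\le1/p$. In every other case $f(s)(1-f(t))\le e^{-p}$.

Let $F(x)=\tr\varphi(M)$, where $\varphi'=f$. This function is smooth and convex. If $M$ has eigenvalues $\lambda_a$ and orthonormal eigenvectors $o_a$, then
\begin{align*}
\tr\nabla^2F&=9\sum_j\sum_{a,b}f[\lambda_a,\lambda_b]\,(y_j^To_a)^2(y_j^To_b)^2\\
&\le18\sum_j\big(y_j^Tf(M)y_j\big)\big(y_j^Th(M)y_j\big)+9Np^2e^{-p}.
\end{align*}
On $\mathcal E$, by \eqref{eq:h}, the first term on the last line is at most $21600\,\kappa^2\tr f(M)\le\frac14\tr f(M)$. Outside $\mathcal E$ we use $\tr\nabla^2F\le9Np^2$. In the other direction,
$$\langle x,\nabla F\rangle=\tr\big[(M+S^\circ)f(M)\big]\ge\tr\big[(M+\tfrac34I)f(M)\big]\ge\tfrac12\tr f(M)-4Ne^{-p},$$
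because $f(t)\le e^{-p}$ for $t\le-1/4$. Theorem \ref{thm:tools}(c) now gives
$$\E\tr f(M)\le100Np^2e^{-p/2}.$$
If $X$ has an eigenvalue above $1/2$, then $M$ has a positive eigenvalue and $\tr f(M)\ge1/2$. Since $x$ and $-x$ have the same law,
$$\Pr\big[\|X\|>1/2\big]\le400Np^2e^{-p/2}\le e^{-p/3}.$$
This is \eqref{eq:halve}.
\end{proof}

The guarantee for the algorithm follows by adding up the errors of its steps.

\begin{theorem}\label{thm:error}
There are absolute constants $c,C'>0$ with the following property. Suppose the estimates are $\mu$-accurate with $\mu\le c/\log^4n$. If $0<\epsilon\le1$ and $k\ge C'\rho/\epsilon^2$, then the output of Select$(k)$ satisfies \eqref{eq:goal} with probability at least $1-n^{-5}$.
\end{theorem}

\begin{proof}
Let $p$ be a large constant times $\log n$, and choose $c$ so that $2\mu\le p^{-4}$. Condition on the history before a call Step$(J)$, and let $\sigma=\|\sum_{i\in J}w_ic_ic_i^T\|$. The true vectors $\sqrt{w_i}\,c_i$ are feasible for the minimization in Algorithm \ref{alg:step}, so $\hat\sigma\le\sigma$. Theorem \ref{thm:transfer} therefore applies with
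$$y_i=\sqrt{w_i/\sigma}\,c_i,\qquad\hat y_i=v_i/\sqrt\sigma,\qquad\tau=s_J/\sigma .$$
Except with probability $e^{-p/4}$, the call changes $\sum_iw_ic_ic_i^T$ by at most $C\sqrt{\sigma s_J}$ in norm. There are at most $2Tn$ calls, so this holds for all of them with probability at least $1-n^{-5}$.

As long as the accumulated error is at most $\|A\|^2$, we have $\sigma\le2\|A\|^2$. The accumulated error after the next call is then at most
$$C\sqrt2\,\|A\|\sum_t\sum_{b\ge0}\sqrt{2^{-b}\tau_t}=O\big(\sqrt{\rho/k}\big)\|A\|^2\le\frac\epsilon2\|A\|^2 .$$
By induction this bound holds throughout. The final deletion adds at most $n\tau_T\le(\rho/k)\|A\|^2\le\frac\epsilon2\|A\|^2$.
\end{proof}

\section{Sample Size}

For the algorithm to make progress, conditioning on $K$ must leave the steps reasonably large.

\begin{lemma}\label{lem:spread}
The vector $x$ drawn by Step$(J)$ satisfies $\E\|x\|^2\ge|J|/500$.
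\end{lemma}

\begin{proof}
Write $J=\{1,\dots,N\}$ and rescale so that $\hat\sigma=1$. Then $\tau:=s_J\le1$. We first bound the volume of $K$ by constructing a random point $\chi\in K$ of large entropy, one coordinate at a time.

Start from $R_0^\pm=I$. At time $i$, put
$$g_i^\pm=v_i^TR^\pm_{i-1}v_i,\qquad h_i=\frac{\tau}{2(\tau+g_i^++g_i^-)}.$$
Draw $\chi_i$ uniformly from $[-h_i,h_i]$, let $a_i=\chi_i/\sqrt\tau$, and set
$$R_i^\pm=R^\pm_{i-1}\pm a_i\,R^\pm_{i-1}v_iv_i^TR^\pm_{i-1}.$$
We have $|a_i|g_i^\pm\le1/2$ and $a_i^2g_i^\pm\le1/4$. The first bound keeps $R_i^\pm$ positive definite. By the Sherman--Morrison formula,
$$0\prec(R_N^\pm)^{-1}=I-\sum_i\Big(\pm a_i-\frac{a_i^2g_i^\pm}{1\pm a_ig_i^\pm}\Big)v_iv_i^T\preceq\frac32I\mp\sum_ia_iv_iv_i^T .$$
So $\chi$ always lies in $K$. The matrices $R_i^\pm$ form martingales, which gives $\E g_i^\pm\le\tau$ and $\E[1/h_i]\le6$. The differential entropy of $\chi$ is $\sum_i\E\log(2h_i)\ge-N\log3$. Hence $K$ has volume at least $3^{-N}$.

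It follows that the density of $\nu_K$ is at most $e^{N/2}3^N\le5^N$, so its entropy is at least $-N\log5$. That entropy is also at most $\frac N2\log(2\pi e\,\E\|x\|^2/N)$. Thus $\E\|x\|^2\ge N/(50\pi e)\ge N/500$.
\end{proof}

\begin{theorem}\label{thm:size}
Given $\mu$-accurate estimates, the expected sample size of Select$(k)$ is $O(k)$.
\end{theorem}

\begin{proof}
For $|x|\le1$ we have $\sqrt{1+x}\le1+x/2-x^2/12$. The sizes within a class differ by a factor of at most $2$, and $\E x_i=0$. By Lemma \ref{lem:spread}, a call Step$(J)$ therefore multiplies $\sum_{i\in J}\sqrt{s_i}$ by at most $\eta$ in expectation. It also preserves $\E\sum_is_i=\|A\|_F^2=k\tau_0$.

Let $\Psi_t=\sum_i\sqrt{s_i}$ at the start of round $t$. A column that is not touched in round $t$ has $\sqrt{s_i}\le s_i/\sqrt{\tau_t}$. So
$$\E\Psi_{t+1}\le\eta\,\E\Psi_t+k\tau_0/\sqrt{\tau_t}.$$
Starting from $\Psi_{-T}\le\sqrt{nk\tau_0}$, we obtain
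$$\E\Psi_0\le\eta^T\sqrt{nk\tau_0}+k\sqrt{\tau_0}\sum_{t\ge1}\eta^{t/2-1}=O(k\sqrt{\tau_0}).$$

From round $0$ on the thresholds decrease, so a column whose size exceeds the threshold is never touched again. For $0\le t\le T$, let $\Psi_t'$ be the sum of $\sqrt{s_i}$ at time $t$ over the columns touched in all of the rounds $0,\dots,t-1$. Then $\E\Psi_t'\le\eta^t\,\E\Psi_0$. Every surviving column first exceeds the threshold at some such time $t$, and at most $\Psi'_t/\sqrt{\tau_t}$ columns do so at time $t$. The expected number of survivors is thus at most
$$\sum_{t\ge0}\eta^{t/2}\,\E\Psi_0/\sqrt{\tau_0}=O(k).$$
\end{proof}

Taking $k=C'\rho/\epsilon^2$ gives the promised $O(\rho/\epsilon^2)$ columns. The next theorem shows that constant accuracy would not be enough.

\begin{theorem}\label{thm:lower}
Let $n$ be a sufficiently large square and $0<\mu\le1$. For every randomized selection algorithm there are a nonnegative matrix $A$ with $n$ columns and $\mu$-accurate estimates such that the following holds. The probability that the algorithm keeps at most $\frac18\mu\rho\log n$ columns and achieves \eqref{eq:goal} for some $\epsilon<1$ is at most $n^{-1/4}$.
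\end{theorem}

\begin{proof}
Let $g=\sqrt n$, and split the columns uniformly at random into $g$ groups of size $g$. Create one row for each group and one for each column. A column has entry $\sqrt\mu$ in the row of its group and $\sqrt{1-\mu}$ in its own row.

All columns have unit length, and every cosine is $\mu$ or $0$. So the estimates $\tilde C_{ij}=0$ are $\mu$-accurate, and with these estimates the selected set is independent of the partition. The groups span orthogonal subspaces, and each group has squared spectral norm $\|A\|^2=1-\mu+\mu g$. Hence $\rho\le g/\mu$, and the error is at least $\|A\|^2$ if some group has no selected column.

Fix a set of $k\le\frac18\mu\rho\log n\le\frac14g\log g$ columns. It misses a given group with probability
$$P=\prod_{i=0}^{g-1}\Big(1-\frac k{n-i}\Big)\ge g^{-1/2},$$
and it misses two given groups with probability at most $P^2$. By Chebyshev's inequality it meets every group with probability at most $1/(gP)\le n^{-1/4}$. Averaging over the algorithm's coins and then fixing the partition completes the proof.
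\end{proof}

In this example $\|A\|^2\ge\mu\sqrt n$, while a matrix with orthonormal columns has the same norms and admits the same estimates. So Select preserves singular values that cannot be computed from its input.

\section{Computation and Shuffle Size}

Suppose $A$ has entries in $[0,1]$, at most $L$ nonzeros per row, and smallest nonzero entry $H$. The DIMSUM estimate of a cosine is either exact, or is $1/\gamma$ times a sum of independent $[0,1]$-valued variables with total mean $\gamma\cos(c_i,c_j)\le\gamma$. By Bernstein's inequality its error exceeds $\mu$ with probability at most $2e^{-\gamma\mu^2/3}$. So $\gamma=O(\log^9n)$ supplies the input to Theorem \ref{thm:error} with high probability. The expected shuffle size is $O(nL\gamma/H^2)$ \cite{dimsum}. It does not depend on $m$ or $\epsilon$, and one run serves every choice of $k$.

For an arbitrary real matrix, a random projection of the normalized columns to $O(\log^9n)$ dimensions gives the same accuracy \cite{jl}. Polylogarithmically many numbers per vector are therefore enough to choose a linear-size sparsifier, however large the rank is.

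Select makes $O(n\log n)$ calls to Step and never reads $A$. The surrogate is found by a semidefinite program in its Gram matrix. Solving this program to within a factor $2$ in $\hat\sigma$ and $\mu$ changes only our constants. The body $K$ lies between the cubes of half-widths $|J|^{-1/2}$ and $1$, and membership in it is an eigenvalue computation. So $\nu_K$ can be sampled in polynomial time to inverse polynomial error in total variation \cite{lv}, and the whole selection takes time polynomial in $n$. The constants are large, and we have not run experiments.

\section{Conclusions and Future Directions}

The column norms and the cosines above an inverse polylogarithmic threshold are enough to choose a spectral sparsifier of optimal size. Accuracy $c/\log^4n$ suffices, and accuracy $\omega(1/\log n)$ does not.

We conjecture that the lower bound is the truth, and more generally that $\mu$-accurate cosines allow sample size $O(\rho(1+\mu\log n)/\epsilon^2)$. This would interpolate between squared-length sampling and the barrier method. It would also be useful to replace Algorithm \ref{alg:step} by a procedure whose running time is close to the number of similar pairs.

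\end{document}
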